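# Generalized weights, minimal supports and sharp lower bounds for error probability over erasure channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two lower bounds are given for all the coefficients of the error probability of a linear code over an erasure channel. Together they contain the lower bounds of Lemes and Firer. The first uses the weight hierarchy and, over large fields, is attained for every hierarchy. The second uses the number of subcodes realizing a generalized weight $d_i$. When this number has the form $\binom{x}{d_i}$, it is attained over large fields in the whole range not settled by the Singleton bound. We also prove that an ambiguity probability not exceeding $1/2$ lies between the values at $p/e$ and at $p$ of the union bound over minimal supports, where $p$ is the erasure probability. The constant $e$ is best possible. For a weaker form of this inequality, we find the optimal rescaling of $p$ over each finite field.

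## I. Introduction

The generalized weights $d_1<\dots<d_k$ of Wei [1] measure how many erasures are needed to hide a subcode of a given dimension. The full generalized spectra determine the error probability over an erasure channel ([2], [3]), but they are known for few codes, so one looks for bounds requiring less information. Didier [4] obtained an upper bound from the hierarchy alone. Pfister, Sprumont and Zémor [5] used the hierarchy to pass from bit errors to block errors.

Lemes and Firer [6, Theorem IV.4] also used the number $A^i_{d_i}$ of subcodes realizing $d_i$. They bounded the contribution $Q_{*,r}$ of the patterns of $r$ erasures when $r$ is one of the $d_i$. For $d_i\le n-k$, their lower bounds count only the supports of those subcodes.

From the same data we obtain lower bounds for every $r$ and every linear code (Theorem IV.2), which contain theirs. One consequence is that a code with $A^1_{d_1}\ge\binom{x}{d_1}$, $x\ge d_1$, is ambiguous at least as often as an MDS code of length $x$ and distance $d_1$. Over large fields, our first bound is attained for every hierarchy. The second, combined with the Singleton bound, is attained when $A^i_{d_i}=\binom{x}{d_i}$ (Theorem V.2).

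Our upper bound is the usual union bound $U(p)=\sum_S p^{|S|}$, taken over the minimal supports of the code. What we add is its converse. For every linear code (Theorem VI.2),
$$\min\{\tfrac12,\,U(p/e)\}\le P_{amb}(C)\le U(p),$$
and no constant smaller than $e$ works for all fields.

The closest result we know is Samorodnitsky's inequality [7, Proposition 1.3] and its $q$-ary extension ([8], see also [9]). It bounds the weight enumerator at $(q^p-1)/(q-1)$ in terms of the expected dimension of the hidden subcode. That evaluation point tends to $0$ as $q$ grows. Theorem VI.5 determines, for each $q$ and $p$, the supremum of the points at which a small $P_{amb}$ forces $U$ to be small. It exceeds $(q^p-1)/(q-1)$ when $q^p(1-p)>1$. Otherwise, and in particular for $q=2$, the two coincide.

Bounding such coefficients by the Kruskal–Katona theorem or by shellability is classical in network reliability [10]. Our arguments also use the contraction of a matroid by a circuit, and the central inequality (Proposition III.4) fails for general increasing families.

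## II. Basic definitions and notation

### A. Error probability

We write $[n]=\{1,\dots,n\}$, and $\binom ab=0$ if $b<0$. Throughout, $C$ is an $[n,k]_q$-linear code with $k\ge1$, possibly with zero coordinates. Coordinates are erased independently with probability $p\in(0,1)$. For $R\subseteq[n]$, let $C_R$ be the subcode of words supported in $R$, and let $\nu(R)=\dim C_R$.

If $R$ is erased, the received word is ambiguous when $\nu(R)\ge1$. With equally likely codewords, maximum likelihood decoding fails with probability $1-q^{-\nu(R)}$. Define
$$b^i_r=|\{R\subseteq[n]:\ |R|=r,\ \nu(R)\ge i\}|.$$
With $*$ standing for $amb$ or $dec$, the two error probabilities are $P_*(C)=\sum_rQ_{*,r}\,p^r(1-p)^{n-r}$, where
$$Q_{amb,r}=b^1_r,\qquad Q_{dec,r}=(q-1)\sum_{i=1}^kq^{-i}\,b^i_r. \tag{1}$$

### B. Generalized weights and minimal supports

Let $A^i_w$ be the number of $i$-dimensional subcodes whose support has size $w$, and let $d_i$ be the least $w$ with $A^i_w>0$. A set $S$ is *$i$-minimal* if it is minimal under inclusion subject to $\nu(S)\ge i$. Let $B^i_w$ be the number of $i$-minimal sets of size $w$. The $1$-minimal sets are the *minimal supports* of $C$.

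**Proposition II.1.**

(i) $\nu(R)\ge\nu(S)-|S\setminus R|$ for all $R,S$, and $d_i=\min\{|R|:\nu(R)\ge i\}$.

(ii) An $i$-minimal set $S$ is the support of $C_S$, and $\nu(S)=i$. Moreover $B^i_w\le A^i_w$, with equality for $w=d_i$.

(iii) If $S$ is $i$-minimal, there is a set $J$ of $k-i$ coordinates, disjoint from $S$, with $C_{[n]\setminus J}=C_S$.

*Proof.* Requiring one more coordinate to vanish lowers the dimension by at most one. This and the definitions give (i) and the first sentence of (ii). Hence $S\mapsto C_S$ is injective, and $B^i_w\le A^i_w$. If an $i$-dimensional subcode has support $S$ of size $d_i$, then $S$ is $i$-minimal and the subcode is $C_S$. For (iii), the projection of $C$ onto the complement of $S$ has dimension $k-i$, and we take an information set of it. ∎

### C. Matroids

We use the standard terminology of [11], with $\rho$ for rank and $\mathrm{cl}$ for closure. We denote by $I_s(M)$ the number of independent $s$-sets of a matroid $M$.

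The columns of a parity check matrix of $C$ define a matroid $M_1$ with rank function $|R|-\nu(R)$. Its elongations $M_i$ have rank functions $\min\{|R|,\,|R|-\nu(R)+i-1\}$ (see [12]). Thus $b^i_r$ counts the dependent $r$-sets of $M_i$, and the circuits of $M_i$ are the $i$-minimal sets.

Let $S$ be a circuit of size $w$ in a matroid $M$ on $[n]$. We write $M^S$ for the matroid on $[n]$ with rank function $\rho_S(R)=\rho(R\cup S)-(w-1)$. This is the contraction by $S$, with the elements of $S$ kept as loops. Two facts follow from the definition.

- **(F1)** If $R$ is independent in $M$, then $\rho_S(R)\ge|R|-w+1$.
- **(F2)** If $I$ is independent in $M^S$, then $I\cap S=\emptyset$ and $\rho(S\cup I)=|S\cup I|-1$. Hence $S$ is the only circuit of $M$ in $S\cup I$.

### D. The comparison functions

For integers $1\le w\le n$ and $0\le r,x\le n$, let
$$H_{w,r}(x)=\sum_{j\ge w}\binom xj\binom{n-x}{r-j}$$
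be the number of $r$-sets having at least $w$ elements in $[x]$. Let $K_{w,r}$ be the function on $[0,\binom nw]$ that interpolates linearly between the values $K_{w,r}\big(\binom xw\big)=H_{w,r}(x)$. Explicitly, for $w-1\le x<n$ and $0\le m\le\binom x{w-1}$,
$$K_{w,r}\Big(\binom xw+m\Big)=H_{w,r}(x)+m\binom{n-x-1}{r-w}. \tag{2}$$
This function is nondecreasing, and $K_{w,w}(B)=B$.

A random variable $X$ in $\{0,\dots,n\}$ is *nearly constant* if it takes one value or two consecutive values. In that case
$$K_{w,r}\Big(\mathbb E\binom Xw\Big)=\mathbb E\,H_{w,r}(X). \tag{3}$$

Finally, given the hierarchy, let
$$L^i_r=\big|\{R\subseteq[n]:\ |R|=r,\ \ |[d_j]\setminus R|\le j-i\text{ for some } j\in\{i,\dots,k\}\}\big|.$$
Taking $j=k$ shows that $L^i_r=\binom nr$ for $r\ge n-k+i$.

## III. Circuits and dependent sets of a matroid

In this section we bound the number of dependent sets of a matroid $M$ on $[n]$ by means of its circuits. Three lemmas come first. The first two are forms of known facts: Crapo's partition by activities [13], and the bound on $h$-vectors used in [10]. We prove the versions we need.

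The *greedy basis* $g(R)$ is obtained by scanning $R$ in increasing order and keeping each element that is not in the closure of those already kept. For an independent set $I\subseteq[m]$, put
$$T_m(I)=\{j\in[m]:\ j\notin\mathrm{cl}(I\cap[j-1])\}\supseteq I.$$

**Lemma III.1.** We have $g(R)\cap[m]=I$ if and only if $R\cap T_m(I)=I$.

*Proof.* Let $j\le m$ and suppose that $g(R)\cap[j-1]=I\cap[j-1]$. Then $j\in g(R)$ exactly when $j\in R\cap T_m(I)$. Both implications follow by induction on $j$. ∎

**Lemma III.2.** For $1\le s\le r\le n$, at most $K_{s,r}(I_s(M))$ sets of size $r$ have rank at least $s$.

*Proof.* Classify these sets by the set $I$ of the first $s$ elements of $g(R)$. Put $T(I)=T_{\max I}(I)$ and $t(I)=|T(I)|$. By Lemma III.1, their number is
$$\sum_I\binom{n-t(I)}{r-s},$$
where $I$ runs over the independent $s$-sets.

List $T(I)$ in increasing order and record which of its elements lie in $I$. This gives a binary word of length $t(I)$ with $s$ ones, ending in a one. The word determines $I$, because each element of $T(I)$ is the first coordinate after the preceding one that lies outside the closure of the part of $I$ already found. So at most $\binom{t-1}{s-1}$ sets $I$ have $t(I)=t$.

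Since $\binom{n-t}{r-s}$ is nonincreasing in $t$, the sum is largest when the values $t=s,s+1,\dots$ are used in this order, each as often as allowed. By (2), the sum is then $K_{s,r}(I_s(M))$. ∎

The *shadow* of a family of $s$-sets consists of the $(s-1)$-subsets of its members. The Kruskal–Katona theorem [14] states that, among families of a given size, the initial segment of the colexicographic order has the smallest shadow.

**Lemma III.3.** Let $s\ge2$ and let $Y$ be nearly constant. If $I_s(M)>\mathbb E\binom Ys$, then $I_{s-1}(M)\ge\mathbb E\binom Y{s-1}$.

*Proof.* If $Y\le s-1$ always, the conclusion follows from $I_s(M)>0$. Otherwise, let $y+1\ge s$ be the largest value of $Y$, and let $\eta>0$ be its probability. Then $\mathbb E\binom Ys=\binom ys+\eta\binom y{s-1}$.

The colexicographic segment of size $I_s(M)$ contains all the $s$-subsets of $[y]$. It also contains $G\cup\{y+1\}$ for at least a fraction $\eta$ of the $(s-1)$-subsets $G$ of $[y]$. Its shadow therefore contains all the $(s-1)$-subsets of $[y]$; for $y=s-1$ this uses $\eta>0$. By double counting, the shadow also contains $G'\cup\{y+1\}$ for at least a fraction $\eta$ of the $(s-2)$-subsets $G'$ of $[y]$.

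So this shadow has at least $\binom y{s-1}+\eta\binom y{s-2}=\mathbb E\binom Y{s-1}$ members. Subsets of independent sets are independent, and the Kruskal–Katona theorem finishes the proof. ∎

**Proposition III.4.** If $M$ has $B$ circuits of size $w$, then for every $0\le r\le n$ the number $D_r$ of its dependent $r$-sets is at least $K_{w,r}(B)$.

*Proof.* Choose a nearly constant $X$ with $\mathbb E\binom Xw=B$. Put $Y=n-X$ and $K_r=K_{w,r}(B)=\mathbb EH_{w,r}(X)$. The claim is clear for $r\le w$. Suppose that $r>w$ is the least integer with $D_r<K_r$, and put $s=r-w+1\ge2$.

Fix a circuit $S$ of size $w$. An $r$-set has fewer than $w$ elements in $[x]$ exactly when it has at least $s$ elements outside $[x]$. Using this, (F1), (3) and Lemma III.2 for $M^S$, we get
$$K_{s,r}\big(I_s(M^S)\big)\ge\binom nr-D_r>\binom nr-K_r=\mathbb EH_{s,r}(Y)=K_{s,r}\Big(\mathbb E\binom Ys\Big).$$
Hence $I_s(M^S)>\mathbb E\binom Ys$, and Lemma III.3 gives
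$$I_{r-w}(M^S)\ge\mathbb E\binom{n-X}{r-w}. \tag{4}$$

Now count the pairs $(R,j)$ in which $R$ is a dependent $r$-set, $j\in R$, and $R\setminus\{j\}$ is independent. There are $rD_r-(n-r+1)D_{r-1}$ of them. By (F2), each circuit $S$ of size $w$, each $j\in S$ and each independent $(r-w)$-set $I$ of $M^S$ give such a pair $(S\cup I,j)$, and these pairs are distinct. By (4),
$$rD_r-(n-r+1)D_{r-1}\ge w\,\mathbb E\binom Xw\,\mathbb E\binom{n-X}{r-w}\ge w\,\mathbb E\left[\binom Xw\binom{n-X}{r-w}\right]. \tag{5}$$
The last step holds because one factor is nondecreasing in $X$ and the other is nonincreasing.

The same count for the sets with at least $w$ elements in $[x]$ gives
$$rH_{w,r}(x)-(n-r+1)H_{w,r-1}(x)=w\binom xw\binom{n-x}{r-w}.$$
So the right side of (5) equals $rK_r-(n-r+1)K_{r-1}$. As $D_{r-1}\ge K_{r-1}$, we obtain $D_r\ge K_r$, a contradiction. ∎

The matroid hypothesis is needed. For $n=4$, only three triples contain one of $\{1,2\},\{1,3\},\{1,4\}$, whereas $K_{2,3}(3)=4$.

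## IV. Bounds for $P_*$

To bring in the hierarchy we need one more lemma, proved by the classical method of compressions [14].

**Lemma IV.1.** Consider finitely many sets $S_j\subseteq[n]$ and integers $m_j$. Call $R$ *covered* if $|S_j\setminus R|\le m_j$ for some $j$. The number of covered $r$-sets does not increase when every $S_j$ is replaced by $[\,|S_j|\,]$.

*Proof.* Fix $a<b$. In every $S_j$ containing $b$ but not $a$, replace $b$ by $a$, and call the resulting sets $S_j'$. Nothing changes for a set $R$ that contains both or neither of $a,b$.

The other sets come in pairs $R_a\ni a$ and $R_b\ni b$ that agree outside $\{a,b\}$. For each $j$, the numbers $|S'_j\setminus R_a|$ and $|S'_j\setminus R_b|$ are respectively the minimum and the maximum of $|S_j\setminus R_a|$ and $|S_j\setminus R_b|$. So $R_a$ is now covered only if a member of the pair was covered before, and $R_b$ only if both were. The count does not increase.

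Each nontrivial step lowers the sum of all the elements of the $S_j$. The process therefore ends, with all the sets being initial intervals. ∎

**Theorem IV.2 (Bounds for $P_*(C)$).** Let $C$ be an $[n,k]_q$-linear code, $i\in[k]$ and $0\le r\le n$. Then

(a) $b^i_r\ge L^i_r$;

(b) $b^i_r\ge K_{w,r}(B^j_w)$ for all $i\le j\le k$ and $w\in[n]$;

(c) $b^i_r\le\min\big\{\binom nr,\ \sum_wB^i_w\binom{n-w}{r-w}\big\}$.

In particular, with $\ell^i_r=\max\big\{L^i_r,\ \max_{j\ge i}K_{d_j,r}(A^j_{d_j})\big\}$,
$$Q_{amb,r}\ge\ell^1_r,\qquad Q_{dec,r}\ge(q-1)\sum_{i=1}^kq^{-i}\ell^i_r.$$

*Proof.* (a) For $i\le j\le k$, choose $S_j$ of size $d_j$ with $\nu(S_j)\ge j$. By Proposition II.1(i), $|S_j\setminus R|\le j-i$ implies $\nu(R)\ge i$. Apply Lemma IV.1.

(b) Apply Proposition III.4 to $M_j$, and note that $b^i_r\ge b^j_r$.

(c) Every set with $\nu(R)\ge i$ contains an $i$-minimal set.

The last assertion follows from (1) and Proposition II.1(ii). ∎

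To recover [6, Theorem IV.4], take $r=d_i$ and $m=\max\{0,d_i-n+k\}$. The theorem gives $b^j_r=0$ for $j>i$ and $b^i_r=A^i_{d_i}$. It also gives $A^i_{d_i}\le b^j_r\le\binom nr$ for $j\le i$, and $b^j_r=\binom nr$ for $j\le m$. The statements of [6] on $Q_{amb,d_i}$ are the case $j=1$. Substituting in (1) gives the other two:
$$\binom n{d_i}(1-q^{-m})+A^i_{d_i}(q^{-m}-q^{-i})\le Q_{dec,d_i}\le\binom n{d_i}(1-q^{1-i})+A^i_{d_i}\frac{q-1}{q^i}.$$

As an illustration, the extended binary Golay code has $d_1=8$, $d_2=12$, $A^1_8=759=\binom{12}8+264$ and $A^2_{12}=35420$. The lower bounds for $Q_{amb,r}$ compare as follows.

| $r$ | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|
| [6, Theorem IV.4] | 759 | none | none | none | 35420 |
| $K_{8,r}(759)$ | 759 | 9064 | 49896 | 167784 | 385046 |

**Corollary IV.3.** Let $x_i\ge d_i$ be integers with $A^i_{d_i}\ge\binom{x_i}{d_i}$. Then
$$P_{amb}(C)\ge\Pr[\mathrm{Bin}(x_1,p)\ge d_1],\qquad P_{dec}(C)\ge(q-1)\sum_{i=1}^kq^{-i}\Pr[\mathrm{Bin}(x_i,p)\ge d_i].$$

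*Proof.* Multiply $b^i_r\ge H_{d_i,r}(x_i)$ by $p^r(1-p)^{n-r}$ and sum over $r$. ∎

For an MDS code we may take every $x_i=n$, and both bounds are then equalities.

## V. Codes attaining the bounds

The extremal codes represent nested matroids, a well-known class of transversal matroids [15].

**Proposition V.1.** Let $1\le d_1<\dots<d_k\le n$. For every sufficiently large $q$, there is an $[n,k]_q$-code with this hierarchy such that, for all $R$,
$$\nu(R)=\max\Big\{0,\ \max_{j\in[k]}\big(j-|[d_j]\setminus R|\big)\Big\}. \tag{6}$$

*Proof.* Take a $k\times n$ matrix whose $j$-th row has indeterminates in the columns $[d_j]$ and zeros elsewhere, all the indeterminates being distinct. The product of its nonzero minors is a nonzero polynomial whose degree does not depend on $q$. For large $q$, we can specialize the entries in $\mathbb F_q$ so that this product stays nonzero.

The rank of the columns outside $R$ is then the size of a largest matching in the bipartite graph joining row $j$ to $[d_j]\setminus R$. By the deficiency form of Hall's theorem, $k$ minus this rank is the maximum, over sets of rows, of their number minus the number of their neighbors. The neighborhoods are nested, so this is the right side of (6). For $R=\emptyset$ it is $0$. Thus the matrix generates a code of dimension $k$ satisfying (6).

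By (6), $\nu([d_i])\ge i$. Conversely, $\nu(R)\ge i$ forces $|R|\ge d_j-j+i\ge d_i$ for some $j\ge i$. So the hierarchy is the prescribed one. ∎

**Theorem V.2.** Fix $n$ and $k$, and let $q$ be sufficiently large.

(a) For every hierarchy, some $[n,k]_q$-code with that hierarchy has $b^i_r=L^i_r$ for all $i$ and $r$.

(b) Let $i\in[k]$, $i\le w<n-k+i$ and $w\le x\le w+k-i$. Some $[n,k]_q$-code has $d_i=w$, $A^i_{d_i}=\binom xw$, and $b^j_r=K_{d_j,r}(A^j_{d_j})$ for all $j\in[k]$ and $r<n-k+j$.

*Proof.* Item (a) is immediate from (6).

For (b), put $d=w-i+1$ and $t=x-d+1$, so that $1\le d\le n-k$ and $i\le t\le k$. Take $d_j=d+j-1$ for $j\le t$, and $d_j=n-k+j$ for $j>t$. Then (6) becomes
$$\nu(R)=\max\{0,\ |R\cap[x]|-d+1,\ |R|-n+k\}.$$
For $j\le t$ and $r<n-k+j$, this gives $b^j_r=H_{d_j,r}(x)$. In particular $A^j_{d_j}=b^j_{d_j}=\binom x{d_j}$, and the claim follows. For $j>t$ and $r<n-k+j$, both sides vanish. ∎

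The ranges in (b) omit no open case. For $r\ge n-k+j$, every code has $b^j_r=\binom nr$. Larger values of $x$ do not occur: the set $J$ in Proposition II.1(iii) meets every $i$-minimal set other than $S$, so Bollobás's set-pair inequality [14] gives $B^i_w\le\binom{w+k-i}w$.

## VI. $P_*$ and the union bound

Let $U(y)=U_C(y)=\sum_wB^1_wy^w$, so that $P_{amb}(C)\le U(p)$. We now bound $P_{amb}$ from below by the same polynomial. The results carry over to $P_{dec}$ through the inequalities $(1-1/q)P_{amb}\le P_{dec}\le P_{amb}$.

### A. Arbitrary fields

Define
$$\phi(p)=p\,(1-p)^{(1-p)/p}.$$
We have $\phi(p)>p/e$, and $\phi(p)/p\to1/e$ as $p\to0$.

**Lemma VI.1.** Fix an integer $w\ge1$. There is a strictly increasing concave function $F$ on $(0,1]$ such that
$$F\big((1-p)^\gamma\big)=\Pr[\mathrm{Bin}(\gamma+w,p)<w]\qquad(\gamma=0,1,2,\dots)$$
and $F\big((1-p)^{w(1-p)/p}\big)\le\frac12$.

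*Proof.* For real $\gamma\ge0$, put $u=(1-p)^\gamma$ and
$$\Pi(\gamma)=\sum_{l=0}^{w-1}\binom{\gamma+l}lp^l,\qquad F(u)=(1-p)\,u\,\Pi(\gamma).$$
For integer $\gamma$, this is the probability of fewer than $w$ successes before the $(\gamma+1)$-th failure, which is the required value.

Let $\lambda=-\ln(1-p)$. Differentiation gives
$$F'(u)=\frac{1-p}{\lambda}\,(\lambda\Pi-\Pi'),\qquad F''(u)=-\frac{1-p}{\lambda^2u}\,(\lambda\Pi'-\Pi'').$$
The derivative $\Pi^{(j)}(\gamma)$ is the power series in $p$ of $\lambda^j(1-p)^{-\gamma-1}$, truncated after degree $w-1$. These series and that of $\lambda$ have nonnegative coefficients. Hence $\Pi'<\lambda\Pi$ and $\Pi''\le\lambda\Pi'$, so $F'>0$ and $F''\le0$.

Repeated integration by parts shows that $F(u)=\Pr[Z>p]$, where $Z$ has density proportional to $z^{w-1}(1-z)^\gamma$ on $(0,1)$. The density of $-\ln Z$ is proportional to $\psi(t)=e^{-wt}(1-e^{-t})^\gamma$. For $\gamma=w(1-p)/p$, the function
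$$(\ln\psi)'(t)=-w+\frac{\gamma}{e^t-1}$$
is convex and vanishes at $t_0=-\ln p$. So its values at $t_0+v$ and $t_0-v$ have a nonnegative sum for $0<v<t_0$. Integrating in $v$ gives $\psi(t_0+v)\ge\psi(t_0-v)$, and therefore $\Pr[-\ln Z<t_0]\le\frac12$. ∎

**Theorem VI.2.** If a linear code has $P_{amb}(C)\le\frac12$, then
$$U(p/e)\le U(\phi(p))\le P_{amb}(C)\le U(p).$$

*Proof.* Only the middle inequality needs proof. Let $R$ be the random set of erasures, and fix a minimal support $S$ of size $w$. In the matroid $M_1^S$, put $I=g(R)$ and $T=T_n(I)$. The elements of $S$ are loops, so $T\cap S=\emptyset$. Let $\Gamma=n-w-|T|\ge0$.

By Lemma III.1, conditioning on $I$ fixes only $R\cap T=I$. The $\Gamma+w$ coordinates outside $T$ are still erased independently with probability $p$. Moreover, $|R\setminus T|=|R|-\rho_S(R)$.

If $\nu(R)=0$, then $|R\setminus T|<w$ by (F1). Lemma VI.1 and Jensen's inequality give
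$$\tfrac12\le1-P_{amb}(C)\le\mathbb E\,F\big((1-p)^\Gamma\big)\le F\big(\mathbb E(1-p)^\Gamma\big).$$
Since $F$ is strictly increasing, $\mathbb E(1-p)^\Gamma\ge(1-p)^{w(1-p)/p}$.

If $R\setminus T=S$, then $R=S\cup I$, and by (F2) the only minimal support in $R$ is $S$. Consequently
$$\Pr[S\text{ is the only minimal support in }R]\ge p^w\,\mathbb E(1-p)^\Gamma\ge\phi(p)^w.$$
These events are disjoint for distinct $S$, and each implies ambiguity. Summing over $S$ finishes the proof. ∎

If $p_c$ and $p_u$ are the points where $P_{amb}$ and $U$ equal $\frac12$, it follows that $p_u\le p_c<e\,p_u$. The proof applies to every matroid with a circuit. So the logarithmic factor of the Park–Pham theorem on general increasing families [16] is not needed here.

### B. A fixed field

Put $\theta=\min\{q,(1-p)^{-1/p}\}\ge2$ and define
$$\phi_q(p)=\frac q{q-1}\cdot\frac{\theta^p-1}\theta=\begin{cases}\dfrac q{q-1}\,\phi(p)&\text{if }q^p(1-p)\ge1,\\[2mm]\dfrac{q^p-1}{q-1}&\text{otherwise.}\end{cases}$$
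The chosen $\theta$ is the unique maximizer of $(t^p-1)/t$ on $[1,q]$. With $a=(1-1/\theta)/(1-1/q)\in(0,1]$, we have $\phi_q(p)=a(\theta^p-1)/(\theta-1)<1$. We write $\mathbb E_z$ for the expectation over a set $R$ containing each coordinate independently with probability $z$.

The next lemma counts minimal supports by isolating them at random, an idea that goes back to Bollobás [14] and to Karger and Stein [17] (see also [18]).

**Lemma VI.3.** Every $q$-ary linear code $D$ of dimension $m$ satisfies $1+(\theta-1)U_D(a)\le\theta^m$.

*Proof.* We may assume $m\ge1$. Choose $R$ with density $a$, and then a uniform word $c\in D_R$. Then $\Pr[c\ne0]\le1-q^{-m}$.

Let $S$ be a minimal support of $D$, and take $J$ as in Proposition II.1(iii). Then $\dim D_R\le1+|R\cap J|$. There are $q-1$ words with support $S$, and $J$ is disjoint from $S$. Hence
$$\Pr[\mathrm{supp}(c)=S]\ge a^{|S|}(q-1)\,\mathbb E_a\,q^{-1-|R\cap J|}=a^{|S|}\,(1-1/q)\,\theta^{1-m},$$
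since $1-a+a/q=1/\theta$. Summing over $S$ gives
$$U_D(a)\le\theta^{m-1}\sum_{j=0}^{m-1}q^{-j}\le\theta^{m-1}\sum_{j=0}^{m-1}\theta^{-j}=\frac{\theta^m-1}{\theta-1}.\qquad∎$$

The following is a negative-moment version of Samorodnitsky's inequality [7], and is likewise proved one coordinate at a time.

**Lemma VI.4.** Let $\alpha>0$, and define $z\in(0,1)$ by $(1-p+p\theta^{-\alpha})(1-z+z\theta)^\alpha=1$. Suppose that $f>0$ satisfies $f(R)\le f(R\cup\{j\})\le\theta f(R)$ for all $R\subseteq[n]$ and $j\in[n]$. Then
$$\mathbb E_p\,f^{-\alpha}\le(\mathbb E_zf)^{-\alpha}.$$

*Proof.* The function
$$t\mapsto\ln(1-p+pe^{-\alpha t})+\alpha\ln(1-z+ze^t)$$
is convex and vanishes at $0$ and at $\ln\theta$. It is therefore nonpositive between these points.

We use induction on $n$, the case $n=0$ being trivial. Let $Z_0$ and $Z_1$ be the values of $\mathbb E_zf$ conditioned on $n\notin R$ and on $n\in R$. Then $1\le Z_1/Z_0\le\theta$. The induction hypothesis, followed by the inequality above at $t=\ln(Z_1/Z_0)$, gives
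$$\mathbb E_pf^{-\alpha}\le(1-p)Z_0^{-\alpha}+pZ_1^{-\alpha}\le\big((1-z)Z_0+zZ_1\big)^{-\alpha}.\qquad∎$$

**Theorem VI.5.** Fix $q$ and $p$.

(a) If $0<y<\phi_q(p)$, there is $\alpha=\alpha(q,p,y)>0$ such that every $q$-ary linear code, of any length, satisfies
$$P_{amb}(C)\ge1-(1+U(y))^{-\alpha}.$$

(b) If $y>\phi_q(p)$, there is a sequence of $q$-ary linear codes with $P_{amb}\to0$ and $U(y)\to\infty$.

*Proof.* (a) As $\alpha\to0$, the number $z$ of Lemma VI.4 tends to $(\theta^p-1)/(\theta-1)$, so $az\to\phi_q(p)$. Fix $\alpha$ with $az\ge y$.

The minimal supports of $C_R$ are those of $C$ that lie in $R$. Applying Lemma VI.3 to $C_R$ and averaging gives
$$\mathbb E_z\,\theta^{\nu(R)}\ge1+(\theta-1)U(az)\ge1+U(y).$$
By Lemma VI.4,
$$1-P_{amb}(C)\le\mathbb E_p\,\theta^{-\alpha\nu(R)}\le(1+U(y))^{-\alpha}.$$

(b) Let $C$ be the kernel of a uniform $m\times n$ matrix over $\mathbb F_q$, with $m=\lceil pn+n^{2/3}\rceil$. A fixed set $R$ has $\nu(R)\ge1$ with probability at most $q^{|R|-m}$. By Chebyshev's inequality for the number of erasures, $\mathbb E\,P_{amb}(C)\to0$.

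Put $\omega=1-\theta^{-p}\le p$, $w=\lfloor\omega n\rfloor$ and $\mu=\binom nw(q-1)^{w-1}q^{-m}$. Distinct lines of $\mathbb F_q^n$ lie in $C$ pairwise independently, so
$$\mathbb E(B^1_w)^2\le\mathbb E(A^1_w)^2\le\mu^2+\mu.$$
A $w$-set is a minimal support when its first $w-1$ columns are independent and the last is a combination of them with all coefficients nonzero. As in [19], and because $w\le m$,
$$\mathbb EB^1_w=\mu\prod_{j=0}^{w-2}(1-q^{j-m})\ge\mu/2.$$

We have $(q-1)\phi_q(p)=\frac q\theta\cdot\frac\omega{1-\omega}$, so Stirling's formula gives
$$\frac1n\ln\big(\mu\,\phi_q(p)^w\big)\longrightarrow-\ln(1-\omega)-p\ln q+\omega\ln\frac q\theta=(\omega-p)\ln\frac q\theta.$$
This limit is $0$, since either $\theta=q$ or $\omega=p$. Thus $\mu\to\infty$ and $\mu y^w\to\infty$.

By the Paley–Zygmund inequality, $B^1_w\ge\mu/4$ with probability at least $1/32$ for large $n$. Since $P_{amb}(C)\to0$ in probability, some sequence of codes has both properties. For it, $U(y)\ge\mu y^w/4\to\infty$. ∎

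As $q\to\infty$, we have $\phi_q(p)\to\phi(p)$. Item (b) therefore shows that in Theorem VI.2 the value $\phi(p)$ cannot be increased for any $p$, and that the constant $e$ cannot be decreased.

## VII. Conclusion

The weight hierarchy and the numbers $A^i_{d_i}$ each give a lower bound for every coefficient of the error probability, sharp over large fields in the cases of Theorem V.2. The numbers of minimal supports of each size determine the erasure threshold of any linear code within the optimal factor $e$. We have not improved Didier's upper bound from the hierarchy alone. The best lower bound that uses the hierarchy and all the $A^i_{d_i}$ jointly remains to be found, as do the best bounds on individual coefficients over a fixed field.
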